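\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\begin{document}
\title{How many quantiles does a breakdown point cost?\\
{\large---optimal Pickands-type estimators in scale-shape models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how high the finite sample breakdown point (FSBP) and its expectation (EFSBP) can be for an estimator that uses only $k$ order statistics.

For equivariant estimators in the Weibull model, or in any location-scale model, with ranks fixed in advance, we find the optimum at every sample size. It tends to $r/(2r+1)$ with $r=\lfloor k/2\rfloor$. If each rank may depend on the values already seen, the best EFSBP in large samples is $1/2-(8/7+o(1))2^{-k}$. For large $k$ this is strictly more than any such estimator can guarantee at all samples without ties.

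For models with $d$ parameters and no full equivariance we use a two-sided breakdown point. Its optimum with fixed ranks is $r/(2r+d-1)$, where $r=\lfloor(k-d+2)/2\rfloor$. In the three-parameter generalized Pareto and extreme value models, choosing ranks sequentially only halves the distance to $1/2$.
\end{abstract}

\section{Introduction}

A robust fit of a scale-shape model needs a starting value, and the cheapest ones match a few empirical quantiles with those of the model. Such estimators are also the only option when quantiles are released instead of the data. \citet{RH} study the estimator of \citet{Pi} through its finite sample breakdown point (FSBP), and through the expectation of that quantity in the ideal model (EFSBP), which they introduce. They bound both by $25\%$, and obtain higher values for estimators that use the whole sample.

The low value could be due to the choice of the quantiles, to their number, or to the way they are combined. We therefore ask: \emph{what is the highest (E)FSBP of an estimator that looks at only $k$ order statistics?}

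The closest earlier result is due to \citet{BCC}: the two-quantile estimator of the Weibull shape reaches at best $1/3$. \citet{CH} combine many such estimators. With the whole sample available, the limit under equivariance is $1/2$ \citep{DG}, and the shortest half attains it \citep{RL}. It is also folklore that the median absolute deviation of a sorted sample can be found by bisection from $O(\log n)$ entries; \citet{CR} use the same device. Recent work on sample-wise breakdown \citep{KA} treats M-estimators and tests. We know of no bound in terms of $k$ that covers all estimators.

The answer depends on how the ranks are chosen and on the number of parameters. With two parameters and fixed ranks, the distance to $1/2$ is about $1/(2k)$, and an odd number of quantiles is no better than one fewer. With sequentially chosen ranks the distance is exponentially small, and the best EFSBP exceeds the best guaranteed FSBP. In the generalized Pareto model with unknown location, this exponential gain disappears. Our upper bounds rest on the classical idea of overlapping contamination neighborhoods \citep{HS,DG}, with the difference that two samples need to agree only at the ranks that are read.

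Section~\ref{s:model} describes the models and Section~\ref{s:bp} the breakdown notions. The estimators are defined in Section~\ref{s:est}. Section~\ref{s:res} states the results, Theorems~\ref{t:fixed}--\ref{t:three}, and tabulates some values. All proofs of these are in Appendix~\ref{s:proofs}.

\section{Model Setting}\label{s:model}

Let $\X$ be an open interval and $\Theta\subset\R^d$ an open set, $d\ge2$. We consider distribution functions $F_\theta$ whose quantile functions $Q_\theta(u)\in\X$ are strictly increasing in $u\in(0,1)$ and continuous in $(\theta,u)$.

\begin{Def}
The family is a \emph{$d$-point model} if for all $u_1<\dots<u_d$ in $(0,1)$ and $y_1<\dots<y_d$ in $\X$ there is exactly one $\theta$ with $Q_\theta(u_l)=y_l$ for all $l$.
\end{Def}

This is a monotone version of the unisolvence condition of \citet{To}. By invariance of domain, applied to $(\theta,u)\mapsto(y,u)$, the solution $\theta$ is continuous in $(u,y)$.

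\paragraph{Two parameters}
The Weibull, Gamma and generalized Pareto (GPD) families on $\X=(0,\infty)$, with scale $\beta$ and shape $\xi$, are $2$-point models. Indeed, $Q_\theta(u_2)/Q_\theta(u_1)$ is a strictly monotone function of $\xi$ with range $(1,\infty)$. For the Weibull family this is immediate, and for the monotonicity of ratios of Gamma quantiles see \citet{SM}. For the GPD it follows from \eqref{e:Q} with $\mu=0$. In the GPD we always allow all $\xi\in\R$.

\paragraph{Three parameters}
With unknown location $\mu$, the GPD and the generalized extreme value distribution (GEVD) have
\begin{equation}\label{e:Q}
Q_\theta(u)=\mu+\beta\int_0^{s(u)}e^{\xi t}\,dt,
\end{equation}
where $s(u)=-\log(1-u)$ and $s(u)=-\log(-\log u)$, respectively. The ratio of two adjacent quantile spacings increases strictly from $0$ to $\infty$ with $\xi$. So these are $3$-point models on $\X=\R$.

\paragraph{Equivariance}
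On the logarithmic scale, the Weibull family is a location-scale model with parameter $(\mu,\sigma)\in\R\times(0,\infty)$. We call an estimator \emph{equivariant} if it commutes with the increasing affine maps of that scale. Our results on equivariant estimators hold equally in any location-scale model with a continuous, strictly increasing quantile function.

\section{Global Robustness: Breakdown Notions}\label{s:bp}

Samples are written in increasing order, and $L=n+1$ throughout. Ideal samples $x$ have no ties. Let $B_m(x)$ be the set of samples obtained from $x$ by replacing at most $m$ observations with points of $\X$. We call a set of parameters \emph{bounded} if it is relatively compact in $\Theta$. An undefined estimate counts as unbounded.

\begin{Def}[\citealp{DH,RH}]
The FSBP $\ve_n^*(T;x)$ is $m/n$ for the largest $m$ such that $T(B_m(x))$ is bounded, and $0$ if there is no such $m$. The EFSBP $\bar\ve_n^*(T)$ is its expectation in the ideal model.
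\end{Def}

We follow the convention of the second reference, which is lower by $1/n$ than that of the first.

\paragraph{Breakdown under partial equivariance}
If only scale equivariance is required, three quantiles suffice for $50\%$, but for a poor reason. In a two-parameter model above, read the ranks $\lfloor lL/4\rfloor$, $l=1,2,3$. Estimate the shape from each of the two adjacent pairs, and take the median of these two estimates and a constant $\xi_0$. Then fit $\beta$ to the middle order statistic.

For $m<\lfloor L/2\rfloor$, the middle value and one of the outer values stay in $[x_1,x_n]$, and the outer values enclose two original observations. Hence the two shape estimates cannot approach the same end of their range, and the result is bounded. Yet about $n/4$ replacements force the value $\xi_0$, however far the true shape is from it. The next definition excludes this behavior.

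\begin{Def}
Fix $0<u_1<\dots<u_n<1$ and put $x(\theta)=(Q_\theta(u_i))_{i\le n}$. The \emph{two-sided FSBP} $\ve_n^{**}(T;u)$ is $m/n$ for the largest $m$ such that, for all sequences $\theta_\nu$ and $z^\nu\in B_m(x(\theta_\nu))$,
\[
(T(z^\nu))_\nu\text{ is bounded}\iff(\theta_\nu)_\nu\text{ is bounded}.
\]
It is $0$ if there is no such $m$.
\end{Def}

For equivariant estimators the two notions coincide. Identify $\theta$ with an affine map $g$. If $T(B_m(x))$ lies in a compact set $K$, then $T(B_m(gx))\subset gK$, and points of $g_\nu K$ form a bounded sequence exactly when the $g_\nu$ do.

\section{Pickands-Type Estimators}\label{s:est}

\begin{Def}
A \emph{$k$-quantile estimator} reads at most $k$ order statistics $z_{i_1},z_{i_2},\dots$ and returns a function of the values read. It has \emph{fixed ranks} if these are chosen in advance. It is \emph{sequential} if each rank may depend on the values read before. For an equivariant estimator, the choice of ranks is also required to be invariant.
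\end{Def}

The \emph{elemental estimator} on a set $I$ of $d$ ranks solves $Q_\theta(i/L)=z_i$ for $i\in I$. Each estimator below selects one elemental estimator. Up to rounding, its levels come from a finite list that does not depend on $n$, so each of them is consistent.

\subsection{Shortest Block Estimator}\label{s:block}

In a two-parameter model on $(0,\infty)$, let $r=\lfloor k/2\rfloor$ and read the ranks $i_l=\lfloor lL/(2r+1)\rfloor$, $l=1,\dots,2r$. Choose $l\le r$ to minimize $z_{i_{l+r}}/z_{i_l}$, and return the elemental estimator on $\{i_l,i_{l+r}\}$. This is the shortest half, applied to $2r$ logarithmic quantiles.

\subsection{A Sequential Estimator}\label{s:seq}

Here we work on the location-scale axis and regard levels as points of the circle $\R/\mathbb Z$. With $z_0=-\infty$, which costs no reading, put
\[
f(p)=\tfrac12+\tfrac1\pi\arctan z_{\lfloor pL\rfloor}\quad(0\le p<1),\qquad f(p+1)=f(p)+1,
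\]
and write $|pq|=|\sin\pi(f(p)-f(q))|$. This is the chordal distance on $\R\cup\{\infty\}$. An affine map of the data multiplies it by $\omega(p)\omega(q)$ for some positive function $\omega$. A comparison of two products in which each level occurs equally often on both sides is therefore invariant.

Fix a target $\ve=1/2-\delta$. A \emph{split} is a pair of arcs $A=[a,b]$, $B=[c,d]$ with $a<b<c<d<a+1$ such that
\[
\Gamma=\big(\max(b,d-\tfrac12),\ \min(c,a+\tfrac12)\big)
\]
is nonempty. (In a split, $d$ denotes a level.) Thus $t\in\Gamma$ means that the diameter $\{t,t+\frac12\}$ separates $A$ from $B$.

A \emph{probe} at $t\in\Gamma$ reads one of the levels $p=t$ (left probe) or $p=t+\frac12$ (right probe). It extends $A$ to $p$ if
\begin{equation}\label{e:probe}
|pa|\,|pb|\,|cd|\le|pc|\,|pd|\,|ab|,
\end{equation}
and otherwise it extends $B$ to $p$. In \eqref{e:probe}, $a,b,c,d$ always denote the initial endpoints. The two outcomes replace $\Gamma$ by its two parts on either side of $t$. The search may stop once $A$ or $B$ has length at least $\ve$. It then \emph{confirms} the pair $ab$ or $cd$, respectively.

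\begin{Lem}\label{l:search}
Let $j\ge1$. At any stage, $j$ further probes suffice if $|\Gamma|\le(2^j-1)\delta$. They also suffice if $|\Gamma|\le2^j\delta$ and one of $\Gamma$, $\Gamma+\frac12$ is a whole gap between $A$ and $B$.
\end{Lem}

For $k\ge4$, the estimator $\mathrm{SEQ}_k$ uses $r=2^{k-3}$ and $\ve=r/(2r+1)$.
\begin{enumerate}
\item Read the levels $\ve/2,\ve,3\ve/2$. Together with $0$ they cut the circle into four arcs. Name the four levels $a,b,c,d$ in cyclic order, so that $|ab||cd|\le|bc||da|$.
\item Search the split $[a,b],[c,d]$. Select the triple $(a,b,c)$ if $ab$ is confirmed, and $(c,d,a)$ if $cd$ is.
\item Return the elemental estimator on the two closest finite values of the triple.
\end{enumerate}
Up to exchanging the arcs, $\Gamma$ is either the whole gap $(\ve/2,\ve)$, of length $r\delta$, or $(1/2,3\ve/2)$, of length $(r-1)\delta$. So $k-3$ probes suffice.

\subsection{An Estimator for $d$ Parameters}\label{s:gen}

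Given $r\ge1$, put $N=2r+d-1$ and $w=\lfloor L/N\rfloor$, and read the ranks $w,2w,\dots,(N-1)w$. Fix an increasing homeomorphism $H:\X\to(0,1)$. For a set $J$ of ranks, let $\operatorname{sep}(J)$ be the smallest spacing among $0$, $1$ and the $H(z_i)$, $i\in J$.

Among the sets $J$ of $r+d-1$ read ranks, choose one that maximizes $\operatorname{sep}(J)$. Choose a $d$-subset $I\subset J$ with $\operatorname{sep}(I)=\operatorname{sep}(J)$, and return the elemental estimator on $I$.

\section{The Highest (E)FSBP}\label{s:res}

We assume $n\ge k$ throughout.

\subsection{Two Parameters, Fixed Ranks}

\begin{Thm}\label{t:fixed}
Let $k\ge2$ and $r=\lfloor k/2\rfloor$. Every equivariant $k$-quantile estimator with fixed ranks satisfies, at every ideal sample,
\[
n\,\ve_n^*(T;x)\le\Big\lfloor\frac{r(n+1)}{2r+1}\Big\rfloor-1 .
\]
In the two-parameter Weibull, Gamma and GPD models, the same bound holds for $n\,\ve_n^{**}(T;u)$ without any equivariance. In each case the shortest block estimator attains the bound at every ideal sample.
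\end{Thm}

The same formula thus gives the highest EFSBP. The four quintiles yield $40\%$, and no five fixed quantiles do better. The unrestricted maximum $(\lfloor n/2\rfloor-1)/n$ requires all $n$ order statistics if $n$ is even, but only $2\lceil(n-1)/4\rceil$ if $n$ is odd.

\subsection{Two Parameters, Sequential Ranks}

\begin{Thm}\label{t:seq}
Let $k\ge4$, and let $T$ range over the equivariant sequential $k$-quantile estimators.
\begin{enumerate}
\item[(a)] For every $T$ and every ideal sample $x$,
\[
n\,\ve_n^*(T;x)\le\big(\tfrac12-\tfrac87\,2^{-k}\big)L-1 .
\]
\item[(b)] For every $T$, with the minimum taken over the samples without ties,
\[
\min_x\ n\,\ve_n^*(T;x)\le\big(\tfrac12-\tfrac43\,2^{-k}\big)L-1 .
\]
\item[(c)] At every ideal sample, $n\,\ve_n^*(\mathrm{SEQ}_k;x)\ge\lfloor rL/(2r+1)\rfloor-3$, where $r=2^{k-3}$.
\item[(d)] For every $\gamma>0$ there is $k_0$ such that, for all $n\ge k\ge k_0$,
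\[
\sup_T\ n\,\bar\ve_n^*(T)\ge\big\lfloor\big(\tfrac12-(\tfrac87+\gamma)2^{-k}\big)L\big\rfloor-3 .
\]
\end{enumerate}
\end{Thm}

Let first $n$ and then $k$ tend to infinity. By (a) and (d), the best EFSBP is
\[
\tfrac12-\big(\tfrac87+o(1)\big)2^{-k}.
\]
By (b), estimators approaching this constant must have a lower FSBP at some samples without ties. So the expected and the guaranteed breakdown point have different optima, even under full equivariance. By (a) and (c), in large samples no equivariant estimator reading $k-1$ values matches $\mathrm{SEQ}_k$.

\subsection{Three and More Parameters}

\begin{Thm}\label{t:gen}
In a $d$-point model, let $k\ge d$ and $r=\lfloor(k-d+2)/2\rfloor$. Every $k$-quantile estimator with fixed ranks satisfies, for all $u$,
\[
n\,\ve_n^{**}(T;u)\le\Big\lfloor\frac{rL}{2r+d-1}\Big\rfloor-1 .
\]
The estimator of Section~\ref{s:gen} has $n\,\ve_n^{**}\ge r\lfloor L/(2r+d-1)\rfloor-1$ for all $u$.
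\end{Thm}

The two bounds differ by less than $r$, and they agree when $2r+d-1$ divides $L$. The role of $d$ is that of the dimension in the Singleton bound for codes. For the three-parameter GPD and GEVD, the optimum with three or four quantiles is $25\%$.

\begin{Thm}\label{t:three}
In the three-parameter GPD and GEVD models, every sequential $k$-quantile estimator satisfies, for all $u$,
\[
n\,\ve_n^{**}(T;u)<\frac{k\,(L+k+2)}{2k+2}.
\]
In every $d$-point model, the lower bound of Theorem~\ref{t:gen} for a given $r$ is achieved by a sequential estimator that reads $r+O(\sqrt r)$ order statistics.
\end{Thm}

In these two models, the large-sample optimum is therefore $\frac12-(1+o(1))/k$ with fixed ranks and $\frac12-(1+o(1))/(2k)$ with sequential ranks. The reason for the contrast with Theorem~\ref{t:seq} is visible in the proof. A sample with a very large shape consists of huge observations and one tight cluster. A small part of that cluster can be placed between any two ranks that were read, and bisection does not find it.

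\begin{table}[ht]
\centering\small
\begin{tabular}{l|ccccccc}
$k$&2&3&4&5&6&7&8\\\hline
$d=2$, fixed ranks, optimum&33.3&33.3&40.0&40.0&42.9&42.9&44.4\\
$\mathrm{SEQ}_k$, lower bound&&&40.0&44.4&47.1&48.5&49.2\\
sequential, equivariant, upper bound&&&42.9&46.4&48.2&49.1&49.6\\
$d=3$, fixed ranks, optimum&&25.0&25.0&33.3&33.3&37.5&37.5
\end{tabular}
\caption{Two-sided breakdown points in \% for $n\to\infty$.}
\end{table}

\section*{Conclusion}

A few quantiles are enough for a high breakdown point. In the two-parameter models four fixed quantiles give $40\%$, and in the Weibull model eight sequentially chosen ones give more than $49\%$. With fixed ranks, the large-sample optimum is now known in every $d$-point model.

Some cases remain open. For the guaranteed FSBP of sequential estimators, we only know that the constant in front of $2^{-k}$ lies between $4/3$ and $2$. We have not determined the sequential optimum in the two-parameter GPD and Gamma models, and we have not treated the GPD restricted to $\xi>0$.

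\appendix
\section{Proofs}\label{s:proofs}

Ranks $i_1<\dots<i_k$, together with $i_0=0$ and $i_{k+1}=L$, define \emph{cells} $[i_l,i_{l+1}]$ of \emph{weight} $i_{l+1}-i_l$. The following observation is used repeatedly.

\begin{Lem}\label{l:count}
Let $z^\nu\in B_m(x^\nu)$, and let $\varphi_\nu$ be nondecreasing maps into $[0,1]$. Suppose that the $\varphi_\nu(x_i^\nu)$ converge to $n$ distinct points of $(0,1)$, and that the $\varphi_\nu(z^\nu_i)$ converge. Then at most $m$ of the $L$ spacings between $0$, the latter limits, and $1$ vanish.
\end{Lem}
\begin{proof}
Along a subsequence the same $n-m$ observations are kept. Their limits are distinct interior points, so at least $n-m+1$ spacings are positive.
\end{proof}

\subsection{Fixed ranks}

\begin{Lem}\label{l:weights}
Let $k\ge d$ and $r=\lfloor(k-d+2)/2\rfloor$. One can delete $d$ of the $k+1$ cells so that, when the $d+1$ remaining runs of cells (possibly empty) are colored alternately, each color has weight at most $rL/(2r+d-1)$.
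\end{Lem}
\begin{proof}
Delete the $d-1$ heaviest cells, and let $w$ be the smallest of their weights. The other $k-d+2$ cells have weights at most $w$, with total at most $L-(d-1)w$. Color their runs alternately.

Give these cells arbitrary positive lengths, and move a cut continuously through them, exchanging the colors to its right. The difference between the total lengths of the two colors is continuous and ends at the negative of its initial value, so it vanishes somewhere. Delete a cell containing such a cut. Each color then has at most half of the total length.

Taking the weights as lengths, each color has weight at most $(L-(d-1)w)/2$. Taking unit lengths, each color has at most $r$ cells, hence weight at most $rw$. The smaller of these two bounds is at most $rL/(2r+d-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
\emph{Upper bound.} Let $m=\lfloor rL/(2r+d-1)\rfloor$. Remove from $\{0,\dots,L\}$ the interiors of the cells deleted in Lemma~\ref{l:weights}. This leaves runs of ranks $R_0,\dots,R_d$, where an empty run of cells corresponds to a single rank. The even runs have total weight at most $m$, and so do the odd runs.

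Pick $c_l\in R_l$ for $1\le l\le d-1$, a level $v<u_1$, and a parameter $\theta$. Define $\theta'$ by
\[
Q_{\theta'}(u_{c_l})=Q_\theta(u_{c_l})\quad(1\le l\le d-1),\qquad Q_{\theta'}(v)=y<Q_\theta(v).
\]
As $y\to\inf\X$, the parameter $\theta'$ leaves every compact set.

The difference $Q_{\theta'}-Q_\theta$ has no zeros besides the $u_{c_l}$, since $d$ zeros would force $\theta'=\theta$. It changes sign at each of them. Otherwise a small change of the value prescribed there, with the other data fixed, would give a parameter different from $\theta$ and a difference with $d$ zeros. Put $x=x(\theta)$ and $x'=x(\theta')$. Then $x'\le x$ on the first deleted cell, $x'\ge x$ on the second, and so on.

Use the values of $x'$ on the even runs and those of $x$ on the odd runs. Fill the remaining ranks from $x$ to get $z$, and from $x'$ to get $z'$. By the sign pattern, both vectors are increasing. They agree at all ranks read, so $T(z)=T(z')$.

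The runs $R_0$ and $R_d$ contain as many observations as their weight. Every other run contains one more, but there $x_{c_l}=x'_{c_l}$. Hence $z\in B_m(x)$ and $z'\in B_m(x')$. Since $\theta$ is fixed and $\theta'$ is unbounded, $n\ve_n^{**}<m$.

\emph{Lower bound.} The estimator reads $N-1=2r+d-2\le k$ values. Its output is bounded exactly when $\operatorname{sep}(J)$ is bounded away from $0$ for the chosen $J$. Let $m=rw-1$ and $z^\nu\in B_m(x(\theta_\nu))$. It suffices to treat subsequences along which $J$ is constant and all $H(z_i^\nu)$ and $F_{\theta_\nu}(z_i^\nu)$ converge. Give the ranks $0$ and $L$ the values $0$ and $1$. Call a cell \emph{$H$-flat} or \emph{$F$-flat} if the respective limits agree at its two ends.

Every cell has weight at least $w$. By Lemma~\ref{l:count}, at most $r-1$ cells are $F$-flat.

Suppose that $\theta_\nu$ converges in $\Theta$. By the same lemma, at most $r-1$ cells are $H$-flat, so at least $r+d$ are not. Hence some $r+d-1$ read ranks have distinct interior limits, and the output is bounded.

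Conversely, suppose that $\operatorname{sep}(J)$ has a positive limit. The set $J$ divides the cells into $r+d$ groups, and at least $d+1$ of these contain a cell that is not $F$-flat. So for some $d$ ranks $i\in J$, the levels $v_i^\nu=F_{\theta_\nu}(z_i^\nu)$ have distinct limits in $(0,1)$. The values $z_i^\nu=Q_{\theta_\nu}(v_i^\nu)$ have distinct limits in $\X$. By continuity of interpolation, $\theta_\nu$ converges in $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
The upper bounds are the case $d=2$ of Theorem~\ref{t:gen}, because $\ve_n^*=\ve_n^{**}$ under equivariance.

For attainment let $m=\lfloor rL/(2r+1)\rfloor-1$ and $z\in B_m(x)$. With the ranks of Section~\ref{s:block}, any $r$ cyclically consecutive cells have weight at least $m+1$. Each block $[z_{i_l},z_{i_{l+r}}]$ therefore contains two points of $x$.

If $l$ of the values read lie below $x_1$ and $l'$ lie above $x_n$, then the first $l$ and the last $l'$ cells have total weight at most $m$. So $l+l'\le r-1$, and some block lies inside $[x_1,x_n]$. Thus the chosen block meets $[x_1,x_n]$, and its logarithmic length lies between $\min_i\log(x_{i+1}/x_i)$ and $\log(x_n/x_1)$.

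For bounded $\theta$ this makes the estimate bounded. If $\xi$ tends to an end of its range, all logarithmic spacings of $x(\theta)$ tend to $0$, or all tend to $\infty$, and the length of the block does the same. If $\xi$ is bounded and $\beta$ tends to $0$ or $\infty$, so do the endpoints of the block. In both cases the estimate is unbounded.
\end{proof}

\subsection{Sequential ranks: upper bounds}

\begin{proof}[Proof of Theorem~\ref{t:seq}(a) and (b)]
We may assume that $T$ reads exactly $k$ distinct ranks. Suppose that its scale component satisfies $1/C\le\hat\sigma\le C$ on $B_m(x)$. Put $\ve=(m+1)/L=\frac12-\delta$, and fix $0<\eta<C^{-2}$. We identify rank $i$ with level $i/L$.

For $t\in(0,\frac12)$ let $I_t=(t,t+\frac12)$. We ignore the finitely many $t$ for which an endpoint is a rank. Let $c$ be the first rank in $I_t$ that $T$ reads on input $x$, or any rank in $I_t$ if it reads none. To \emph{contract} rank $i$ means to replace $x_i$ by $x_c+\eta(x_i-x_c)$. Let $z^t$ arise from $x$ by contracting all ranks in $I_t$. Let $P$ consist of $0$ and the ranks that $T$ reads on $z^t$.

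\emph{Claim: either $P\cap I_t$ spans a subarc of $I_t$ of length at least $\ve$, or $P\setminus I_t$ spans such a subarc of the complement.}

Suppose that both spanned arcs have length at most $m/L$. Contracting only the ranks in the first arc gives a sample $z'\in B_m(x)$, since that arc is empty or contains $c$. Contracting all ranks outside the second arc gives a sample $z''$. As this arc contains $0$, the sample $z''$ is within $m$ replacements of the fully contracted $x$. Both samples are ordered and agree with $z^t$ at the ranks read. By equivariance, $1/C\le\hat\sigma(z')=\hat\sigma(z'')\le\eta C$. This contradicts the choice of $\eta$ and proves the claim.

The first $l$ values read on $z^t$, and hence the next rank, depend on $t$ only through which of the first $l$ ranks lie in $I_t$. The set of $t$ with a given such pattern is an interval, which we call an \emph{$l$-interval}. The next rank $p$ cuts it into at most two $(l+1)$-intervals, at the point $p\bmod\frac12$. By the claim, throughout a $k$-interval a fixed arc of length at least $\ve$ stays on one side of the moving diameter. So every $k$-interval has length at most $\delta$, and every $l$-interval has length at most $2^{k-l}\delta$.

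Any two distinct values can be moved to any other two, in the same order, by an increasing affine map. Hence the first three ranks are the same for all samples without ties. They define at most four $3$-intervals, which do not depend on $x$.

Call a $3$-interval \emph{plain} unless exactly two of the three ranks lie in $I_t$. Those two ranks must be neighbors among the three, so at most two $3$-intervals are not plain. On a plain interval, the first three values of $z^t$ are an affine image of those of $x$. The fourth rank is then the one read on $x$, so it cuts at most one of the plain intervals.

Consequently there are at most $4+2+1=7$ four-intervals. This gives $\frac12\le7\cdot2^{k-4}\delta$, which is (a).

For (b), suppose that $T(B_m(x))$ is bounded for every $x$ without ties. If every plain interval has length at most $2^{k-4}\delta$, then $\frac12\le6\cdot2^{k-4}\delta$. Otherwise, applying the above to each $x$, one fixed plain interval is cut by the fourth rank read on every sample without ties. This includes the samples $z^t$. So no other $3$-interval is cut, and $\frac12\le5\cdot2^{k-4}\delta$. In both cases $\delta\ge\frac43\,2^{-k}$.
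\end{proof}

\subsection{Sequential ranks: lower bounds}

\begin{proof}[Proof of Lemma~\ref{l:search}]
Write $A=[a',b']$ and $B=[c',d']$ for the current arcs.

For the second assertion, assume by symmetry that $\Gamma=(b',c')$. Bisection by $j-1$ left probes reduces its length to at most $2\delta$. Then make a right probe at its midpoint $t$. Afterwards $A=[t-\frac12,b']$ or $B=[c',t+\frac12]$, and either arc has length at least $\frac12-\delta$.

In the remaining cases, $\Gamma=(b',a'+\frac12)$ or $\Gamma=(d'-\frac12,c')$. Then one arc already has length $\frac12-|\Gamma|$, which settles $j=1$. For $j\ge2$, a left probe divides $\Gamma$ into a whole gap and an interval of the present kind. Choose their lengths to be at most $2^{j-1}\delta$ and $(2^{j-1}-1)\delta$, respectively, and use induction.
\end{proof}

For the next two proofs let $m=\lfloor\ve L\rfloor-3\ge0$, the case $m<0$ being trivial. Call $x$ \emph{$\kappa$-separated} if all $L$ jumps of its function $f$ are at least $\kappa$. Every ideal sample is $\kappa$-separated for some $\kappa>0$.

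Fix $\kappa$, and consider $z^\nu\in B_m(x^\nu)$ with $\kappa$-separated $x^\nu$. Pass to a subsequence along which all decisions of the estimator are constant and the functions of the $z^\nu$ converge to some $f$. Call an arc \emph{flat} if $f$ is constant on it. Write $p\sim q$ if $|pq|\to0$, that is, if one of the two arcs between $p$ and $q$ is flat.

An arc of length $\ell$ covers more than $\ell L-1$ spacings. So Lemma~\ref{l:count} gives:
\begin{equation}\label{e:flat}
\text{up to three flat arcs with disjoint interiors have total length}<\ve .
\end{equation}
To prove boundedness, it suffices to show that the selected triple is pairwise inequivalent. Its two closest finite values then have distinct finite limits.

Consider a search in which $a\sim b$ and $c\not\sim d$. By \eqref{e:probe}, every probe assigned to $A$ satisfies $p\sim a$. So the endpoints of $A$ are equivalent. The complementary arc contains $c$ and $d$, hence $A$ is flat. By \eqref{e:flat}, $ab$ is not confirmed. By symmetry:
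\begin{equation}\label{e:conf}
\text{unless both $a\sim b$ and $c\sim d$, the confirmed pair is inequivalent.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:seq}(c)]
Each of the four initial arcs has length at least $\ve/2$, so at most one is flat. Since $|ab||cd|\le|bc||da|$, it is not the arc from $b$ to $c$, nor the arc from $d$ to $a$. By \eqref{e:conf}, it is not the arc of the confirmed pair either. So the selected triple is pairwise inequivalent.
\end{proof}

This proof applies to any nondecreasing functions with $f(p+1)=f(p)+1$ whose limit satisfies \eqref{e:flat} for two arcs.

\begin{proof}[Proof of Theorem~\ref{t:seq}(d)]
Put $\delta=(\frac87+\gamma)2^{-k}$ and $\ve=\frac12-\delta$.

\emph{Step 1: a subroutine.} Consider a split whose arcs have lengths at least $1/14$ each and at least $1/2$ in total. Assume that $a\sim b$ or $c\sim d$. We show that $j$ readings produce a pairwise inequivalent triple, provided that
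\begin{equation}\label{e:cap}
j\ge14,\qquad|\Gamma|\le(2^i-2)^2(2^{j-2i}-1)\,\delta,\quad\text{where } i=\lfloor j/4\rfloor .
\end{equation}
The bound on $|\Gamma|$ is $(1-o(1))2^j\delta$ as $j\to\infty$.

Both arcs are shorter than $1/2$, so their complements are not flat. By \eqref{e:flat}, the arcs are not both flat. Hence exactly one of $a\sim b$ and $c\sim d$ holds.

Partition $\Gamma$ into $4^i$ intervals, and select one of them by a complete binary search with $2i$ probes, alternately left and right. Call an interval \emph{regular} if, on the way to it, both outcomes occur among the left probes and both occur among the right probes. There are $(2^i-2)^2$ regular intervals. By \eqref{e:cap}, the partition can be chosen so that these have length at most $(2^{j-2i}-1)\delta$ and all others have length at most $\delta$.

Complete the search by Lemma~\ref{l:search}. By symmetry, suppose that $cd$ is confirmed. Then $c\not\sim d$ by \eqref{e:conf}, so $a\sim b$ and $A$ is flat.

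In a regular interval, $A$ contains $[t'-\frac12,t]$ for some $t,t'$ in the initial $\Gamma$. If $d\sim a$, then $[d-1,t]$ is flat. If $c\sim a$, then $[t'-\frac12,c]$ is flat. Both arcs are longer than $1/2$, so neither case occurs. We select $(a,c,d)$.

In any other interval, at most $2i+1$ readings have been used, so at least six remain. Let $\ell=b-a$, and run steps 1 and 2 of $\mathrm{SEQ}_6$ on
\[
\tilde f(p)=f(b+(1-\ell)p)\quad(0\le p<1),\qquad\tilde f(p+1)=\tilde f(p)+1 .
\]
Suppose that one or two flat arcs of $\tilde f$ had total length at least $8/17$. Together with $[a,b]$, they would give at most three flat arcs of $f$, of total length at least $\ell+\frac8{17}(1-\ell)\ge\frac12$. This contradicts \eqref{e:flat}. So the proof of (c) applies, and the selected triple is pairwise inequivalent.

\emph{Step 2: the estimator.} We now write levels in units of $1/14$. Fix an integer $h\ge1$ and put
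\[
e_l=9+2\,\frac{2^{-l}-2^{-h}}{1-2^{-h}},\qquad l=0,\dots,h .
\]
Thus $e_0=11$, $e_1\le10$ and $e_h=9$. Go through the following splits in order, reading new levels as they are needed.
\[
\begin{array}{ccccl}
{[a,b]}&[c,d]&\Gamma&\text{readings left}\\\hline
{[0,2]}&[6,11]&(4,6)&k-3\\
{[2,6]}&[11,14]&(7,9)&k-3\\
{[0,6]}&[e_1,11]&(6,7)&k-4\\
{[6,e_l]}&[e_{l-1},16]&(e_l,e_{l-1})&k-3-l&(l=1,\dots,h)
\end{array}
\]
At the first split that passes the test $|ab||cd|\le\eta\,|bc||da|$, run the subroutine. If no split passes, select $(0,2,6)$. Finish with step 3 of $\mathrm{SEQ}_k$.

All these splits meet the length conditions of Step 1. If $j$ readings are left, then in the original units
\[
|\Gamma|\le 2^j\cdot\tfrac87\,2^{-k}/(1-2^{-h}).
\]
Choosing first $h$ and then $k_0$ large, depending only on $\gamma$, ensures \eqref{e:cap}.

\emph{Step 3: some split passes.} There is $\eta=\eta(\kappa)>0$ such that, whenever a test is passed, the chordal distances in the resulting triple are bounded away from $0$. Otherwise we could take $\eta_\nu\to0$ and samples that pass the same test at threshold $\eta_\nu$ while their triples degenerate. For these, $|ab||cd|\to0$, so $a\sim b$ or $c\sim d$. This contradicts Step 1, since the subroutine does not depend on $\eta$.

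\emph{Step 4: no split passes.} Keep this $\eta$ fixed. In the limit, every split in the table satisfies
\begin{equation}\label{e:fail}
(a\sim b\ \text{ or }\ c\sim d)\ \Longrightarrow\ (b\sim c\ \text{ or }\ d\sim a).
\end{equation}
Suppose that two of the levels $0,2,6,11$ are equivalent. Then two neighboring ones are. By \eqref{e:fail} for the first two splits, three of the levels are equivalent. Flat arcs are shorter than $7$, so the equivalent levels are exactly $\{0,2,6\}$ or exactly $\{11,0,2\}$.

In the first case, the third split gives $6\sim e_1$, so $[0,e_1]$ is flat. In the second case, the remaining splits give $e_l\sim2$ for $l=1,\dots,h$ in turn, so $[9,16]$ is flat. Both conclusions contradict \eqref{e:flat}. Hence $0,2,6$ are pairwise inequivalent.

The estimator thus has FSBP at least $m/n$ at every $\kappa$-separated sample. By equivariance, we may compute its EFSBP at any one parameter. There, the ideal sample is $\kappa$-separated with probability tending to $1$ as $\kappa\to0$. This proves (d).
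\end{proof}

\subsection{Sequential ranks with more parameters}

\begin{proof}[Proof of Theorem~\ref{t:three}]
\emph{Upper bound.} Let $m=n\ve_n^{**}(T;u)$. Clearly $m<n$, and we may assume $m\ge1$. Put $q=n-m$, fix $x=x(\theta)$, and choose $s_*$ strictly between $s(u_q)$ and $s(u_{q+1})$.

By \eqref{e:Q}, $x_i^\nu=\exp(\nu(s(u_i)-s_*))$ is an ideal sample with shape $\nu$. Its first $q$ entries tend to $0$. The other entries and their spacings tend to $\infty$. The samples
\[
z^\nu=(x_1,\dots,x_q,x_{q+1}^\nu,\dots,x_n^\nu)
\]
lie in $B_m(x)$, so $T(z^\nu)$ is bounded. Pass to a subsequence on which the ranks read are constant.

The read ranks up to $q$ cut $[0,q+1]$ into at most $k+1$ cells. Grouping neighboring cells in pairs gives an interval $(i,j)$ that contains at most one read rank and has
\[
j-i\ge2(L-m)/(k+2).
\]
Let $c$ be that read rank, or any rank in $(i,j)$ if none is read. Put $y^\nu=x^\nu+x_c-x_c^\nu$, or $y^\nu=x^\nu$ if $(i,j)$ contains no rank. This is again an ideal sample with shape $\nu$.

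Replace $z_l^\nu$ by $y_l^\nu$ for all $l\in(i,j)$ and for all unread $l>q$. For large $\nu$ the result is ordered, and the values read are unchanged. So its estimate stays bounded, although the shape of $y^\nu$ diverges. It must therefore differ from $y^\nu$ in more than $m$ places. But it agrees with $y^\nu$ in at least $(j-i-1)+(m-k)$ places. Hence
\[
L-2m+k>j-i\ge2(L-m)/(k+2),
\]
which rearranges to the stated bound.

\emph{Lower bound.} Take the $N$ cells of Section~\ref{s:gen}, and group them into blocks of $b=\lceil\sqrt r\rceil$ consecutive cells, the last block possibly shorter. Let $h=\lceil r/b\rceil+d+1$. For large $r$ there are at least $h$ blocks.

Read all block boundaries, and then all cell boundaries inside the $h$ blocks with the largest increments of $H(z_i)$. This takes at most $N/b+hb=r+O(\sqrt r)$ readings. Now proceed as in Section~\ref{s:gen}, admitting as $J$ any $r+d-1$ read ranks and also any $h-1$ block boundaries. We argue as in the proof of Theorem~\ref{t:gen}.

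Let $\theta_\nu$ converge. If at least $h$ blocks are not $H$-flat, some $J$ of the second kind has positive limiting separation. Otherwise, all blocks that are not $H$-flat are eventually read in full. They contain at least $r+d$ cells that are not $H$-flat, which gives such a $J$ of the first kind. So the output is bounded.

Conversely, let the chosen $J$ have positive limiting separation. If it is of the first kind, the earlier argument applies unchanged. If it is of the second kind, it divides the blocks into $h$ groups. At most $r-1$ cells are $F$-flat, hence at most $\lceil r/b\rceil$ blocks are. So at least $d+1$ groups are not $F$-flat, and $\theta_\nu$ converges as before.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Boudt et al.(2011)]{BCC} Boudt K, Caliskan D, Croux C (2011) Robust explicit estimators of Weibull parameters. Metrika 73:187--209
\bibitem[Castillo and Hadi(1997)]{CH} Castillo E, Hadi AS (1997) Fitting the generalized Pareto distribution to data. J Am Stat Assoc 92:1609--1620
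\bibitem[Croux and Rousseeuw(1992)]{CR} Croux C, Rousseeuw PJ (1992) Time-efficient algorithms for two highly robust estimators of scale. In: Computational Statistics, vol 1. Physica, pp 411--428
\bibitem[Davies and Gather(2005)]{DG} Davies PL, Gather U (2005) Breakdown and groups (with discussion). Ann Stat 33:977--1035
\bibitem[Donoho and Huber(1983)]{DH} Donoho DL, Huber PJ (1983) The notion of breakdown point. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp 157--184
\bibitem[He and Simpson(1993)]{HS} He X, Simpson DG (1993) Lower bounds for contamination bias: globally minimax versus locally linear estimation. Ann Stat 21:314--337
\bibitem[Ke and Avella Medina(2026)]{KA} Ke T, Avella Medina M (2026) The threshold breakdown point. arXiv:2605.04317
\bibitem[Pickands(1975)]{Pi} Pickands J (1975) Statistical inference using extreme order statistics. Ann Stat 3:119--131
\bibitem[Rousseeuw and Leroy(1988)]{RL} Rousseeuw PJ, Leroy AM (1988) A robust scale estimator based on the shortest half. Stat Neerl 42:103--116
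\bibitem[Ruckdeschel and Horbenko(2012)]{RH} Ruckdeschel P, Horbenko N (2012) Yet another breakdown point notion: EFSBP---illustrated at scale-shape models. Metrika 75:1025--1047. arXiv:1005.1480
\bibitem[Saunders and Moran(1978)]{SM} Saunders IW, Moran PAP (1978) On the quantiles of the gamma and F distributions. J Appl Probab 15:426--432
\bibitem[Tornheim(1950)]{To} Tornheim L (1950) On $n$-parameter families of functions and associated convex functions. Trans Am Math Soc 69:457--467
\end{thebibliography}
\end{document}
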